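# Edge-on facets can trap the continuous stochastic gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Continuous Stochastic Gradient method with Spherical-Radial Decomposition for a Gaussian chance constraint given by a rigidly moving polytope in $\mathbb R^d$. We use one design variable, exact integration weights for the sum norm, and step sizes $\tau_0n^{-a}$. The mean lies outside the polytope. At one design between the starting point and the unique stationary point of the penalized problem, the hyperplane of one facet meets the mean with order of contact $k$. This facet moves monotonically and determines the descent direction. If $k>d-1$ and $\frac{k+1}{kd}<a\le1$, the iterates converge to this non-stationary design with probability tending to one as $\tau_0\to0$, although the gradient samples are unbiased at every other design. If $k<d-1$ and $0<a<1$, they converge to the minimizer with probability tending to one. The case $k=d-1$ remains open. In every dimension $d\ge2$, a moving cube disproves a recent convergence claim for rigidly moving convex sets.

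## 1 Introduction

This paper concerns chance-constrained problems

$$\min_{x\in\mathcal X}\ g_0(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P(\zeta\in K_x)\ge p. \tag{P}$$

The random vector $\zeta$ is standard Gaussian in $\mathbb R^d$, and the design $x$ rotates and translates a convex body $K$ into the position $K_x$.

The *Spherical-Radial Decomposition* (SRD) writes $\varphi$ as an integral over rays from the mean. Classical formulae for differentiating this integral assume that the mean is strictly feasible [8, 13]. Conditions for a Lipschitz gradient of $\varphi$ are given in [12]. The *Continuous Stochastic Gradient* (CSG) method [10] draws one gradient sample per iteration and combines all stored samples with nearest neighbor weights. For Lipschitz gradient samples, its error tends to zero almost surely [7]. This is called the *approximation property*. Optimal rates for a corrected variant were recently obtained in [5], again for Lipschitz samples.

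Bernhard et al. [1] combine SRD and CSG and extend the approximation property to uniformly piecewise Lipschitz samples. In [1, Section 4.1], they conclude that it holds for every compact convex set that satisfies standard constraint qualifications and undergoes a $C^{1,1}$ rigid motion. Their argument shows that the irregular directions form a null set. It does not control the samples near that set.

We show that this conclusion fails for a moving cube, with a convex penalized objective and the step sizes $0.2\,n^{-0.7}$ used in [1, Section 3.2]. With positive probability, the iterates converge to an infeasible design that is not stationary. The samples are unbiased at every other design. For comparison, the artificial critical points created by incorrect derivatives on a null set are almost surely avoided by the usual methods in the setting of [2].

We then determine, apart from one borderline case, which orders of contact permit this trap for small $\tau_0$. Suppose that the hyperplane of a facet has distance of order $|x|^k$ from the mean. Heuristically, an iterate at distance $\delta$ from all samples that hit the facet can use them for about $\delta^{-(d-1)}$ iterations. Near $x=0$, each of these iterations produces a new hit with probability about $\delta^k$. This suggests the threshold $k=d-1$, which Theorems 4.1 and 4.2 establish from both sides. In Theorem 4.2, the method crosses a design near which the samples are not uniformly integrable, a situation outside [1, 5, 7].

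## 2 Basic components

Throughout, $d\ge2$, $m:=d-1$ and $\mathcal X=[-\rho,\rho]$ with $\rho\le1$. The positive constants $c,C$ may change from line to line.

### 2.1 Spherical-radial decomposition

Let $K$ be a compact convex polytope with nonempty interior. Let $K_x=R(x)K+T(x)$, where $R:\mathcal X\to\mathrm{SO}(d)$ and $T:\mathcal X\to\mathbb R^d$ are $C^{1,1}$, and assume $0\notin K_x$ for all $x$. We write $\gamma$ for the density of $\zeta$, $\chi$ for the density of $|\zeta|$, and $\mu$ for the uniform distribution on the unit sphere $\mathbb S$. Then

$$\varphi(x)=\int_{\mathbb S}J(x,v)\,\mu(dv),\qquad J(x,v):=\int_0^\infty \mathbf 1\{rv\in K_x\}\chi(r)\,dr.$$

Call $(x,v)$ *regular* if the ray in direction $v$ meets no face of $K_x$ of dimension at most $d-2$. Regular pairs form an open set, and for each $x$ almost every $v$ is regular. A regular ray either misses $K_x$ or crosses two facets transversally. Differentiating the crossing points gives

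$$G(x,v):=\partial_xJ(x,v)=\sum_{r:\ rv\in\partial K_x}\frac{r\chi(r)\,V(x,rv)}{\Delta}. \tag{1}$$

Here $V$ is the outward normal velocity of the boundary, and $\Delta$ is the distance from the origin to the hyperplane of the crossed facet. At irregular pairs, all terms are set to zero.

On a facet with $\Delta>0$ and surface measure $dS$, radial projection gives

$$d\mu=\frac{\Delta\,dS}{|\mathbb S|\,r^d},\qquad\text{hence}\qquad \frac{r\chi(r)V}{\Delta}\,d\mu=V\gamma\,dS. \tag{2}$$

The transport formula gives $\varphi'(x)=\int_{\partial K_x}V\gamma\,dS$; see also [11]. Therefore $G(x,\cdot)$ has mean $\varphi'(x)$ unless some facet is *edge-on*, meaning that its hyperplane contains the origin.

### 2.2 Continuous stochastic gradient method

Let $v_1,v_2,\dots$ be independent with law $\mu$, and let $\mathcal F_n=\sigma(v_1,\dots,v_n)$. In iteration $n$, the *cell* of sample $j\le n$ consists of those $v$ for which $j$ is the smallest minimizer of $|x_n-x_i|+|v-v_i|$ over $i\le n$. Its measure $\alpha_{j,n}$ is the exact integration weight of [7]. For any function $\psi$ on $\mathcal X\times\mathbb S$, put

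$$\hat\psi_n:=\sum_{j\le n}\alpha_{j,n}\psi(x_j,v_j).$$

We also define

$$Z_n:=\max_{v\in\mathbb S}\min_{j\le n}\big(|x_n-x_j|+|v-v_j|\big)\le2.$$

### 2.3 The combined method

As in [1], for $g_0\in C^1(\mathcal X)$ we replace (P) by the minimization of

$$F(x):=g_0(x)+\tfrac\lambda2\,(p-\varphi(x))_+^2.$$

Starting from a deterministic $x_1$, the iteration is

$$x_{n+1}=\operatorname{Proj}_{\mathcal X}(x_n+\tau_nD_n),\qquad D_n:=-g_0'(x_n)+\lambda(p-\hat J_n)_+\hat G_n,\qquad \tau_n=\tau_0n^{-a}.$$

In particular, $x_n$ is $\mathcal F_{n-1}$-measurable.

## 3 An analytic model problem

### 3.1 Problem formulation

Fix an integer $k\ge1$, and let $R(x)$ be the counterclockwise rotation by the angle $x$ in the first two coordinates. Set

$$K=[1,2]\times[0,1]\times[-\tfrac12,\tfrac12]^{d-2},\qquad K_x=R(x)(K+xe_1+x^ke_2),\qquad g_0(x)=-x.$$

Let $\Phi$ be the standard normal distribution function and $c_1=(2\Phi(\frac12)-1)^{d-2}$. Rotation invariance yields

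$$\varphi(x)=c_1\,[\Phi(2+x)-\Phi(1+x)]\,[\Phi(1+x^k)-\Phi(x^k)].$$

In particular, $\varphi'(0)<0$. Choose $\rho\le\frac14$ so small that

$$\varphi'(x)<0\quad\text{and}\quad|\varphi(x)-\varphi(x')|\,|\varphi''(x)|<\varphi'(x)^2\qquad(x,x'\in\mathcal X).$$

Put $p=\varphi(-\rho/2)$, so that $-\rho/2$ solves (P). Finally, take any $\lambda$ with

$$\lambda\,(p-\varphi(0))\,|\varphi'(0)|>1.$$

To the left of $-\rho/2$ we have $F'=-1$, and to the right we have $F''=\lambda(\varphi'^2-(p-\varphi)\varphi'')>0$. Since $F'(0)>0$, the function $F$ is convex with a unique stationary point $x^*\in(-\rho/2,0)$. After a cutoff of the motion outside $\mathcal X$, the problem satisfies [1, Assumptions 1 and 3].

### 3.2 Behavior of the iterates

**Proposition 3.1.** *Consider the model problem with $x_1\in(0,\rho]$.*

1. *Let $k\ge d$ and $\frac{k+1}{kd}<a\le1$. Then $\mathbb P(x_n\to0)$ is positive for every $\tau_0>0$ and tends to one as $\tau_0\to0$. Almost surely on this event, $\hat G_n-\varphi'(x_n)$ does not tend to zero.*
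2. *Let $k\le d-2$ and $0<a<1$. Then $\mathbb P(x_n\to x^*)\to1$ as $\tau_0\to0$.*

The choice $k=\max\{d,3\}$ covers $\tau_n=0.2\,n^{-0.7}$ in every dimension. Taking $k$ large covers any given $a\in(1/d,1]$. The limit $0$ violates the chance constraint by $p-\varphi(0)$, however large $\lambda$ is.

## 4 Limits of the convergence theory

The model problem belongs to the following class.

**Assumption 1.** *(Geometry) In the setting of Section 2.1, there are a facet $S$ of $K$ and a real number $k\ge1$ with the following properties for all $x\in\mathcal X$.*

1. *The hyperplane of $S_x:=R(x)S+T(x)$ has distance between $c|x|^k$ and $C|x|^k$ from the origin.*
2. *No other facet of $K_x$ is edge-on.*
3. *$V<0$ on $S_x$.*

**Assumption 2.** *(Objective and starting point) There is $x^*\in(-\rho,0)$ with $F'<0$ on $[-\rho,x^*)$ and $F'>0$ on $(x^*,\rho]$. Moreover, $x_1\in(0,\rho]$.*

Define the continuous functions

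$$\Gamma(x):=\int_{S_x}|V|\gamma\,dS,\qquad b(x):=-F'(x)+\lambda(p-\varphi(x))_+\Gamma(x).$$

Thus $b$ is the descent direction computed without the facet $S$. The condition $b(0)>0$ says that omitting this facet reverses the direction at $0$.

**Theorem 4.1.** *(Trapping) Let Assumptions 1 and 2 hold with $k>d-1$. Let $b(0)>0$ and $\frac{k+1}{kd}<a\le1$. Then $\mathbb P(x_n\to0)\to1$ as $\tau_0\to0$. If also $g_0'\le0$, this probability is positive for every $\tau_0>0$. Almost surely on $\{x_n\to0\}$, the error $\hat G_n-\varphi'(x_n)$ does not tend to zero.*

**Theorem 4.2.** *(Passing) Let Assumptions 1 and 2 hold with $k<d-1$, and let $0<a<1$. Then $\mathbb P(x_n\to x^*)\to1$ as $\tau_0\to0$, whatever the sign of $b(0)$.*

*Proof of Proposition 3.1.* Take $S=K\cap\{y_2=0\}$. The hyperplane of $S_x$ has distance $|x|^k$ from the origin, and no other facet is edge-on. At the image of $y\in S$ we have $V=-(y_1+x+kx^{k-1})<0$. Hence both assumptions hold. For $k\ge2$, with $c_2=c_1(\Phi'(1)-\Phi'(2))>0$,

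$$\varphi'(0)=-c_2\big(\Phi(1)-\tfrac12\big),\qquad \Gamma(0)=c_2\Phi'(0).$$

Thus $\varphi'(0)+\Gamma(0)>0$. For $k=1$, this sum gains the positive term $c_1(\Phi(2)-\Phi(1))\Phi'(1)$. In both cases,

$$b(0)=1+\lambda(p-\varphi(0))(\varphi'(0)+\Gamma(0))>0,$$

so the two theorems apply. □

### 4.1 Estimates for the integration weights

Write $G=H-Y$, where $-Y$ is the term of $S_x$ in (1). By (1), (2) and Assumption 1,

$$|H|\le C,\qquad 0\le Y(x,\cdot)\le C|x|^{-k},\qquad \mu(Y(x,\cdot)>0)\le C|x|^k,\qquad Y(0,\cdot)=0. \tag{3}$$

Furthermore, $H(x,\cdot)$ has mean $\varphi'(x)+\Gamma(x)$ for every $x$, and $Y(x,\cdot)$ has mean $\Gamma(x)$ for $x\ne0$. We always have $|D_n|\le C(1+\hat Y_n)$.

Put $Y_j=Y(x_j,v_j)$, and call $j$ a *hit* if $Y_j>0$. For $\xi>0$, put $Y_j^\xi=Y_j\mathbf 1\{|x_j|>\xi\}$.

**Lemma 4.1.** *For all $\omega,\eta>0$ there is $z>0$ such that $Z_n\le z$ implies $|\hat J_n-\varphi(x_n)|\le\omega$ and the following statements.*

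1. *If $\hat Y_n=0$, then $|D_n-b(x_n)|\le\omega$.*
2. *If $|x_n|\ge\eta$, then $|D_n+F'(x_n)|\le\omega$.*
3. *If $\hat Y_n\ge\Gamma(x_n)-z$, then $D_n\le-F'(x_n)+\omega$.*

*Proof.* For $\psi\in\{J,H\}$, let $o_z(x,v)$ be the supremum of $|\psi(x',v')-\psi(x,v)|$ over $|x'-x|+|v'-v|<2z$. If $Z_n\le z$, then

$$\Big|\hat\psi_n-\int\psi(x_n,\cdot)\,d\mu\Big|\le\int o_z(x_n,\cdot)\,d\mu.$$

If $x^{(i)}\to x$ and $z_i\to0$, then $o_{z_i}(x^{(i)},v)\to0$ whenever $(x,v)$ is regular. Dominated convergence and compactness show that $\int o_z(x,\cdot)\,d\mu\to0$ uniformly in $x$. The same argument applies to $Y$ on $\{|x|\ge\eta\}$. The assertions now follow from the definition of $D_n$. □

Suppose that indices are selected *predictably*, so that the decision to select $j$ is $\mathcal F_{j-1}$-measurable. For $0<\ell\le1$, the probability that $q$ indices are selected and their directions are not $\ell$-dense in $\mathbb S$ is at most

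$$C\ell^{-m}\exp(-cq\ell^m). \tag{4}$$

This follows from a union bound over the caps of radius $\ell/2$ centered at an $\ell/2$-net.

Let $q_n=\lceil\log^3n\rceil$. Denote by $\mathcal W(N_0)$ the event that, for every $n\ge N_0$, the directions $v_{n-q_n+1},\dots,v_n$ are $(\log n)^{-1/m}$-dense. By (4), $\mathbb P(\mathcal W(N_0))\to1$ as $N_0\to\infty$. On this event,

$$Z_n\le(\log n)^{-1/m}+\max_{n-q_n<j\le n}|x_n-x_j|\qquad(n\ge N_0). \tag{5}$$

The next lemma uses no property of the designs except predictability. Its first part is a covering count of the kind used for online nearest neighbor rules in [3, 9].

**Lemma 4.2.** *Fix $\varepsilon>0$. Let $N$ be large, $0\le n_0<N$ and $N^{-2/k}\le\xi\le1$. Put*

$$L=\log^2N,\qquad f=N^\varepsilon\xi^{-(k-m)_+/d}.$$

*Conditionally on $\mathcal F_{n_0}$, the following hold with probability at least $1-CL^3N^{-\varepsilon}$.*

1. *For each dyadic interval $I$ of length $\ell\in[N^{-4},1]$, at most $2L\ell^{-m}$ indices $n\in(n_0,N]$ satisfy $x_n\in I$ and $Z_n>2\ell$.*
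2. *For all $n\le N$, we have $\sum_{n_0<j\le n}\alpha_{j,n}Y_j^\xi\le Cf\log N$.*

*Proof.* At most $CN^4$ of these intervals meet $\mathcal X$. Call $j$ *early in $I$* if it is among the first $\lceil L\ell^{-m}\rceil$ indices in $(n_0,N]$ with $x_j\in I$. By (4), outside an event of probability smaller than any power of $1/N$, every complete set of early directions is $\ell$-dense. Consequently, for $n_0<j\le n\le N$,

$$x_j\in I\ \text{ and }\ Z_n>|x_n-x_j|+2\ell\quad\Longrightarrow\quad j\text{ is early in }I. \tag{6}$$

Taking $j=n$ proves part 1.

Next, we show that with the required probability

$$\Sigma_I:=\ell^m\sum_{j\text{ early in }I}Y_j^\xi\le f\qquad\text{for all }I. \tag{7}$$

Call $I$ *heavy* if $\ell^mY(x,v)>f/L$ for some $v$ and some $x\in I$ with $|x|>\xi$. If $I$ is not heavy, every summand of $L\Sigma_I/f$ lies in $[0,1]$ and has conditional mean at most $CL\ell^m/f$. Hence, conditionally on $\mathcal F_{n_0}$,

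$$\mathbb E\exp(L\Sigma_I/f)\le\exp(CL^2/f)\le2,$$

and $\Sigma_I>f$ has probability at most $2e^{-L}$. For a heavy interval, Markov's inequality gives the bound $CL/f$.

By (3), a heavy interval contains a point with $\xi<|x|<r_\ell:=(CL\ell^m/f)^{1/k}$. So there are at most $2+2r_\ell/\ell$ heavy intervals of length $\ell$, and none unless $r_\ell>\xi$. If $k\le m$, then $r_\ell\le\ell$. If $k>m$ and $r_\ell>\xi$, then

$$r_\ell/\ell=(CL/f)^{1/m}r_\ell^{-(k-m)/m}\le(CL/f)^{1/m}(fN^{-\varepsilon})^{d/m}\le CLfN^{-\varepsilon}.$$

Summing over the $O(\log N)$ lengths proves (7).

Finally, fix $n\le N$ and put $s_j=Z_n-|x_n-x_j|$. The cell of $j$ lies within distance $s_j$ of $v_j$, so $\alpha_{j,n}\le C(s_j)_+^m$. Indices with $s_j<6N^{-4}$ contribute at most $CN\cdot N^{-4}\xi^{-k}\le C$.

Every other index satisfies $3\ell\le s_j<6\ell$ for a dyadic $\ell\in[N^{-4},1]$. For fixed $\ell$, the corresponding designs lie in at most eight dyadic intervals of length $\ell$, and the indices are early by (6). By (7), they contribute at most $Cf$. Summation over $\ell$ proves part 2. □

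### 4.2 Proof of Theorem 4.1

Fix an upper bound for $\tau_0$. Constants may depend on this bound and on $x_1$.

**Scales.** For a power of two $N$, put $\xi=\xi_N=N^{-1/k-\varepsilon}$, take $L$ and $f$ from Lemma 4.2, and set

$$\delta_*=(N^{-a}fL^3)^{1/d},\qquad \theta=1-2^{-1/k-\varepsilon},\qquad \kappa=\tfrac12\Big(a-\frac{k+1}{kd}\Big).$$

Note that $\xi_{2N}=(1-\theta)\xi_N$. For sufficiently small fixed $\varepsilon$ and all large $N$,

$$N^{-a}fL^3\le N^{-\kappa}\xi,\qquad f\delta_*^{k-m}\le N^{-\varepsilon},\qquad f\xi^{-m}\le N^{1-\varepsilon}. \tag{8}$$

The first inequality follows from $f/\xi=N^\varepsilon\xi^{-(k+1)/d}$. The second follows from the first and the identity

$$f\delta_*^{k-m}=N^\varepsilon(N^{-a}fL^3/\xi)^{(k-m)/d}.$$

The third holds because $m+(k-m)/d<k$. We call the numbers $\delta=2^i\theta\xi$, $i=0,1,\dots$, *scales*.

**The initial phase.** Let $N_0$ be a large power of two and $n_0=N_0-q_{N_0}$. Define

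$$\mathcal O=\{x_n\ge3x_1/4\text{ for all }n\le n_0+1\}\in\mathcal F_{n_0}.$$

As long as all designs are at least $x_1/2$, we have $|D_n|\le C$. For fixed $N_0$, the event $\mathcal O$ therefore holds surely if $\tau_0$ is small.

Each ray misses the polytope with conditional probability at least $\frac12$. If $g_0'\le0$ and the first $n_0$ rays miss, the designs do not decrease. In that case $\mathbb P(\mathcal O)\ge2^{-n_0}$ for every $\tau_0$.

It thus suffices to prove that, on $\mathcal O$, the probability $\mathbb P(x_n\to0\mid\mathcal F_{n_0})$ tends to one as $N_0\to\infty$, uniformly in $\tau_0$. Since $q_{N_0}\tau_{n_0}\to0$, on $\mathcal O$ we have $x_n\ge x_1/2$ for all $n\le N_0$.

**The good event.** We require $\mathcal W(N_0)$, which is independent of $\mathcal F_{n_0}$. For every $N=2N_0,4N_0,\dots$ we also require:

- (E1) The conclusions of Lemma 4.2 hold.
- (E2) No hit $j\in(n_0,N]$ satisfies $|x_j|\le\xi$.
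- (E3) For each scale $\delta\le\delta_*$, there is no hit among the first $\lfloor L^3f\delta^{-m}\rfloor$ indices $n\in(N/2,N]$ with $\delta\le\xi-x_n<2\delta$.

By (3), (E2) fails with conditional probability at most $CN\xi^k\le CN^{-\varepsilon}$. The indices in (E3) are selected predictably and satisfy $|x_n|\le C\delta$. Since $k>m$, (E3) fails with conditional probability at most

$$C\sum_{\delta\le\delta_*}L^3f\delta^{k-m}\le CL^3N^{-\varepsilon}.$$

These bounds are summable over $N$. Hence the good event has conditional probability $1-o(1)$ as $N_0\to\infty$. The rest of the argument is deterministic on this event.

By (E1) and (E2), $\hat Y_n\le Cf\log N$ for $n\le N$. Together with (8), this gives

$$|x_{n+1}-x_n|\le\sigma:=\tau_NfL\le\theta\xi/4\qquad(N/8<n\le N). \tag{9}$$

By (5), $Z_n\to0$, and $\sup_{n\ge N_0}Z_n$ is as small as we wish for large $N_0$. Choose $\eta_0\in(0,\rho)$ with $b>0$ on $[-\eta_0,\eta_0]$. Lemma 4.1 yields

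$$n\ge N_0,\quad |x_n|\le\eta_0,\quad\hat Y_n=0\quad\Longrightarrow\quad x_{n+1}-x_n\ge c\tau_n. \tag{10}$$

**All hits stay on the positive side.** We prove the following statement for $N=N_0,2N_0,\dots$

> $(\mathrm I_N)$ Every hit $j\le N$ satisfies $x_j>\xi_N$. Moreover, $x_\nu\ge\xi_{2N}$ for some $\nu\in(N/2,N]$ with $\nu\ge N_0$.

It holds for $N=N_0$ with $\nu=N_0$. Assume $(\mathrm I_{N/2})$, with index $\nu$, and put $u_n=\xi-x_n$. Then $u_\nu\le0$.

Let $t$ be the first $n\in(\nu,N]$ such that $x_n<-\eta_0$ or such that $n$ is a hit with $x_n\le\xi$. Put $t=N$ if there is no such index. All hits before $t$ have designs greater than $\xi$.

Fix a scale $\delta$. Call $n\in[\nu,t)$ *assisted* if $u_n\ge\delta/4$ and $\hat Y_n>0$. For such $n$, some hit has positive weight, so $Z_n>u_n$. Choose the dyadic $\ell$ with $2\ell\le u_n<4\ell$. Then $N^{-4}\le\delta/16<\ell\le1$. For fixed $\ell$, the design $x_n$ lies in one of three dyadic intervals of length $\ell$. By (E1),

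$$\#\{\text{assisted indices}\}\le\sum_{\ell>\delta/16}6L\ell^{-m}\le CL\delta^{-m}. \tag{11}$$

Consider $w_n=(u_n-\delta/2)_+$, so that $w_\nu=0$. For $n\in[\nu,t)$, there are three cases.

- If $u_n<\delta/4$, then $w_{n+1}=0$ by (9).
- If $n$ is assisted, then $w_{n+1}\le w_n+\sigma$.
- Otherwise, (10) gives $w_{n+1}\le w_n$. If also $u_n\ge\delta$, then $w_{n+1}\le w_n-c\tau_N$.

By (11), the total increase of $w$ is at most $C\sigma L\delta^{-m}$. Suppose that $u_n\ge\delta$ for some $n\in[\nu,t]$. Then $w_n\ge\delta/2$, so $\delta^d\le C\sigma L\le\delta_*^d$. The total decrease of $w$ cannot exceed its total increase. We conclude that

$$\delta\le\delta_*,\qquad \#\{n\in[\nu,t]:u_n\ge\delta\}\le1+CL\delta^{-m}(1+\sigma/\tau_N)\le CL^2f\delta^{-m}. \tag{12}$$

Since this applies to every scale,

$$x_n\ge-2\delta_*>-\eta_0\qquad(\nu\le n\le t). \tag{13}$$

Suppose that $t$ is a hit with $x_t\le\xi$. Then $t>N/2$ by $(\mathrm I_{N/2})$, and $x_t<-\xi$ by (E2). Thus $u_t\in[\delta,2\delta)$ for some scale $\delta$. By (12), $t$ is one of the indices in (E3), a contradiction.

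Hence $t=N$, and all hits up to $N$ have designs greater than $\xi$. Now take $\delta=\theta\xi$ in (12) and use (8). At most $CL^2N^{1-\varepsilon}<N/2$ indices in $(N/2,N]$ satisfy $x_n\le(1-\theta)\xi=\xi_{2N}$. This proves $(\mathrm I_N)$.

**The limit.** Since $\delta_*\to0$, (13) gives $\liminf x_n\ge0$. For any $\eta>0$ and all large $n$, Lemma 4.1 shows that $x_n\ge\eta$ implies $D_n\le-c$. The steps tend to zero by (9), and $\sum\tau_n=\infty$. Hence $\limsup x_n\le\eta$, and so $x_n\to0$.

For the last assertion of the theorem, note that (5) holds almost surely for all large $n$. Thus $x_n\to0$ implies $Z_n\to0$ and $\hat J_n\to\varphi(0)$. If also $\hat G_n-\varphi'(x_n)\to0$, then $D_n\to-F'(0)<0$. This contradicts $x_n\to0$, because $\sum\tau_n=\infty$. □

**Remark 4.1.** On the good event, the proportion of iterates with $x_n\le0$ tends to zero. Asymptotically, the method therefore spends all of its time at designs where the fresh sample is unbiased.

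## 5 Convergence below the threshold

Let $k<m$ and $0<a<1$. Put $\tau=\tau_0^{1/(1-a)}$, so that $\tau_n=\tau(\tau n)^{-a}$. Define

$$\xi=\tau^{1/(k+1)+\varepsilon},\qquad h=\tau^{1/d-2\varepsilon},\qquad\beta=\xi^{-k}h^m.$$

Both $\beta$ and $\xi h^m/\tau$ equal $\tau^{1/(k+1)-1/d+O(\varepsilon)}$. We fix $\varepsilon>0$ so small that these two quantities and $h$ are positive powers of $\tau$. Unless stated otherwise, $o(1)$ refers to $\tau\to0$.

### 5.1 A lower bound for the weight of the hits

We use Freedman's inequality [4]. If a martingale has increments bounded by $B$ in absolute value and its conditional variances sum to at most $W$, then it ever deviates from its initial value by $u$ or more with probability at most

$$2\exp\Big(-\frac{u^2}{2(W+Bu)}\Big).$$

Let $\tilde x_j$ be $x_j$ rounded to $\tau\mathbb Z$. For $y\in\tau\mathbb Z\cap[-2,2]$ and $s\in\tau\mathbb Z\cap[0,h]$, define

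$$B_j(s)=\{v:|y-\tilde x_j|+|v-v_j|<s\},\qquad \Lambda_n(s)=\sum_{j\le n}\mu(B_j(s)).$$

By rotation invariance, $\mu(B_j(s))$ is $\mathcal F_{j-1}$-measurable and equals $\mathbb P(v\in B_j(s)\mid\mathcal F_{j-1})$ for every $v$. For grid levels $s<s'$ with $s'':=s'+2\tau\le h$, put

$$A_j=B_j(s')\setminus B_j(s),\qquad Q_n=\sum_{j\le n}Y_j^\xi\,\mu\Big(A_j\setminus\bigcup_{i\le n,\ i\ne j}B_i(s'')\Big).$$

**Lemma 5.1.** *Fix $M\in\mathbb N$. With probability $1-o(1)$, uniformly over all $y,s,s'$ as above and all $n$ with $\Lambda_n(s'')\le M+1$,*

$$Q_n\ge e^{-\Lambda_n(s'')}\sum_{j\le n}\mu(A_j)\Gamma(x_j)\mathbf 1\{|x_j|>\xi\}-o(1).$$

*Proof.* Fix $y,s,s'$, and write

$$\pi_j=\mu(B_j(s'')),\qquad P_n=\prod_{j\le n}(1-\pi_j),\qquad U_n=\mathbb S\setminus\bigcup_{j\le n}B_j(s'').$$

Since $\Lambda_n(s'')$ is predictable, we may stop all processes just before it exceeds $M+1$. As $\pi_j\le Ch^m$, we then have $P_n=e^{-\Lambda_n(s'')}+o(1)\ge c$.

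Let $\psi$ be a deterministic function with $0\le\psi\le C\xi^{-k}$ and $\int\psi\,d\mu\le C$. Then $P_n^{-1}\int_{U_n}\psi\,d\mu$ is a martingale. Step $n$ removes from the integral an amount in $[0,C\beta]$ with conditional mean at most $C\pi_n$. Freedman's inequality applies with $B,W\le C\beta$ and yields

$$\sup_n\Big|P_n^{-1}\int_{U_n}\psi\,d\mu-\int\psi\,d\mu\Big|\le\beta^{1/4} \tag{14}$$

outside an event of probability at most $2\exp(-c\beta^{-1/2})$.

For $|x|\ge\xi$ and $r<r'$ in $\tau\mathbb Z\cap[0,h]$, let $\psi_{x,r,r'}(v)$ be the average of $Y(x,\cdot)$ over the annulus $\{w:r\le|v-w|<r'\}$. This function is at most $C\xi^{-k}$ and has integral $\Gamma(x)$.

By (2), it is an integral over $S_x$ of normalized indicators of annuli, with weight $|V|\gamma$. Parametrized over $S$, the weights and the centers are Lipschitz in $x$. The annuli have measure at least $c\tau^m$. Therefore

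$$\|\psi_{x,r,r'}-\psi_{x',r,r'}\|_{L^1(\mu)}\le C\tau^{-m}|x-x'|.$$

A union bound over all radii and a $\tau^d$-net of designs gives (14) for all these functions simultaneously, with $o(1)$ on the right.

The sets in the definition of $Q_n$ are disjoint. In step $n$, the old terms therefore lose an amount in $[0,C\beta]$, with conditional mean $\pi_nQ_{n-1}$. The new term $Y_n^\xi\mu(A_n\cap U_{n-1})$ also lies in $[0,C\beta]$. Its conditional mean is

$$E_n=\mathbf 1\{|x_n|>\xi\}\,\mu(A_n)\int_{U_{n-1}}\psi_{x_n,r,r'}\,d\mu\le C\pi_n,$$

where $r,r'$ are the radii of $A_n$, and $E_n=0$ if $A_n$ is empty. Thus

$$\frac{Q_n}{P_n}-\sum_{j\le n}\frac{E_j}{P_j}$$

is a martingale with increments bounded by $C\beta$. Until its absolute value exceeds one, $Q_n\le C$, and its conditional variances sum to at most $C\beta$. By Freedman's inequality, it stays within $\beta^{1/4}$ of zero outside an event of probability at most $2\exp(-c\beta^{-1/2})$.

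Since $P_j\le P_{j-1}$, (14) gives

$$E_j/P_j\ge\mathbf 1\{|x_j|>\xi\}\,\mu(A_j)(\Gamma(x_j)-o(1)).$$

As $\sum_j\mu(A_j)\le M+1$, the asserted inequality follows. All union bounds, including the one over $y,s,s'$, involve polynomially many events in $1/\tau$. □

### 5.2 Proof of Theorem 4.2

Put $\eta=\frac14\min\{x_1,|x^*|\}$ and $\omega=\frac12\min_{[-3\eta,\rho]}F'>0$, and take $z$ from Lemma 4.1. Fix $N_0$ with $(\log N_0)^{-1/m}\le z/2$. We show that $x_n\to x^*$ on $\mathcal W(N_0)$, apart from an event of probability $o(1)$. This suffices, because $N_0$ can be taken arbitrarily large.

**The descent phase.** While all designs are at least $\eta$, we have $|D_n|\le C$. Hence $x_n\ge3\eta$ for $n\le c/\tau$. Define the stopping time

$$t=\min\{n\ge N_0:\ x_n\le-2\eta\ \text{ or }\ D_n>-\omega\}.$$

For $N_0\le n<t$, we have $x_{n+1}\le x_n-\omega\tau_n$. It follows that $t\le N:=\lceil C/\tau\rceil$ and

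$$x_n-x_{n+1}\ge c\tau\qquad(N_0\le n<t). \tag{15}$$

By (3) and (15), the expected number of hits $j\le t$ with $|x_j|\le\xi$ is at most $C(1+\xi/\tau)\xi^k=o(1)$. We may assume that there are none.

We may also assume the conclusions of Lemma 4.2 with $n_0=0$, where now $f=N^\varepsilon$. Then, for $n\le t$,

$$|x_{n+1}-x_n|\le\begin{cases}C\tau_n,&n\le c/\tau,\\ \tau^{1-2\varepsilon},&n>c/\tau.\end{cases} \tag{16}$$

By (5), $Z_n\le z$ for $N_0\le n\le t$ once $\tau$ is small.

**The descent does not stop near the facet.** Suppose that $|x_t|<\eta$. We apply Lemma 5.1 with $n=t$ and $y=\tilde x_t$. Only indices with $|x_j-x_t|\le h+\tau$ contribute, and by (15) there are at most $Ch/\tau$ of them. This has three consequences.

- For all contributing indices, $\Gamma(x_j)=\Gamma(x_t)+o(1)$.
- Those with $|x_j|\le\xi$ contribute at most $C(1+\xi/\tau)h^m=o(1)$ to $\Lambda_t$.
- Increasing the level by $\tau$ increases $\Lambda_t$ by at most $C(h/\tau)\,\tau h^{m-1}=o(1)$.

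By (16), the last $\lfloor h\tau^{2\varepsilon-1}/2\rfloor$ designs lie within $h/2$ of $x_t$. So $\Lambda_t(0)=0$, whereas at the largest grid level below $h-2\tau$,

$$\Lambda_t\ge ch^d\tau^{2\varepsilon-1}=c\tau^{-2m\varepsilon}\to\infty.$$

For fixed $M$, we can therefore choose grid levels $0=s_0<\dots<s_{M^2}\le h-2\tau$ with $\Lambda_t(s_i)=i/M+o(1)$. For the pair $(s,s')=(s_{i-1},s_i)$, Lemma 5.1 gives

$$Q_t\ge\Gamma(x_t)\,e^{-i/M}/M-o(1).$$

If $v\in A_j$ lies in none of the sets $B_l(s'')$ with $l\le t$, $l\ne j$, then for all these $l$,

$$|x_t-x_j|+|v-v_j|<s'+\tau\le|x_t-x_l|+|v-v_l|.$$

Thus $v$ belongs to the cell of $j$. For fixed $j$, the annuli belonging to different pairs of levels are disjoint. Summing over these pairs gives

$$\hat Y_t\ge\Gamma(x_t)\,\frac1M\sum_{i=1}^{M^2}e^{-i/M}-o(1)\ge\Gamma(x_t)-z,$$

provided that $M$ was fixed sufficiently large. By Lemma 4.1(3), $D_t\le-\omega$, which contradicts the definition of $t$.

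If $|x_t|\ge\eta$ and $x_t>-2\eta$, Lemma 4.1(2) gives the same contradiction. Hence $x_t\le-2\eta$.

**The limit.** We claim that $x_n\le-2\eta$ and $Z_n\le z$ for all $n\ge t$. Suppose that this holds up to $n$. Lemma 4.1(2) gives $|D_n|\le C$, and also $D_n<0$ if $x_n\ge-3\eta$. Hence $x_{n+1}\le-2\eta$ for small $\tau$. The step bounds $C\tau_n$ and (16), inserted in (5), give $Z_{n+1}\le z$.

The same bounds show that $Z_n\to0$ as $n\to\infty$, so $D_n+F'(x_n)\to0$. Outside any neighborhood of $x^*$, the iterates eventually move towards $x^*$ by at least $c\tau_n$ per step. Since the steps tend to zero and $\sum\tau_n=\infty$, we obtain $x_n\to x^*$. □

**Remark 5.1.** The classical likelihood ratio idea [6] removes the trap. The velocity field $w(x,y)=R'(x)R(x)^\top(y-T(x))+T'(x)$ is divergence-free. By the divergence theorem,

$$\tilde G(x,v):=-\int_0^\infty\mathbf 1\{rv\in K_x\}\,\langle rv,w(x,rv)\rangle\,\chi(r)\,dr$$

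has mean $\varphi'(x)$ for every $x$. It is bounded, and it is continuous at regular pairs. With $\tilde G$ in place of $G$, the steps are at most $C\tau_n$. Then (5) and the proof of Lemma 4.1 give $D_n+F'(x_n)\to0$ almost surely. Under Assumption 2, it follows that $x_n\to x^*$ almost surely for all $k$, all $\tau_0>0$ and all $a\in(0,1]$.

## 6 Conclusion and outlook

Smooth rigid motion of a convex set does not guarantee convergence of CSG with the differentiated SRD integrand. One edge-on design can attract the iterates with probability arbitrarily close to one. Under Assumptions 1 and 2, with $b(0)>0$ and $\frac{k+1}{kd}<a<1$, the probability of being trapped tends to one for $k>d-1$ and to zero for $k<d-1$ as $\tau_0\to0$.

The case $k=d-1$, which includes transversal crossings in the plane, is not settled here. We also leave open the optimal range of $a$ in Theorem 4.1, almost sure convergence for fixed $\tau_0$ in Theorem 4.2, and the behavior with several design variables or other integration weights.
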